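# THE PRICE OF BEATING THE CENTRE OF A HELLINGER BALL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birgé proved that, at a fixed sample size, no estimator has a smaller maximal risk on a Hellinger ball than the centre. We ask when one law can be unfavourable at all sample sizes together.

Let the centre be atomless on a countably generated space, let the laws be dominated by it, and let the loss be the squared Hellinger distance. Suppose that an estimator brings the risk of each law in the ball of radius $r$ down to $\ell<r^2$, at a sample size which may depend on the law. Then, for large $N$, some risk curve has $N$ successive increases whose sum is at least $(S-o(1))\sqrt N$, with an explicit $S=S(r,\ell)>0$. This bound is attained within a factor $\pi/2$. For consistent estimators we find the exact value for every $N$, and we describe the unavoidable risk curves by means of submartingales.

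**1. Introduction.** By a theorem of Birgé [1], the minimax risk on a Hellinger ball of radius $r$ in an infinite space is $r^2$ for every number $n$ of observations. His unfavourable laws change with $n$. In general they must, because histograms are consistent at every density. For the same reason, the lower bounds of [2] and [5] for a fixed density tend to zero, although arbitrarily slowly.

We shall show that the bound $r^2$ nevertheless holds, up to any $\eta>0$, with one law for all $n$, unless the risk of the estimator goes up and down a great deal as $n$ grows. We also determine how much it has to oscillate. Under the assumptions below, gaining a small amount $\lambda$ over the centre at every law of the ball forces, for large $N$, some risk curve to have $N$ increases of total order
$$\lambda\sqrt{N/\log(1/\lambda)},$$
and this order is attained.

Whether a consistent procedure can have a nonincreasing risk was asked for classification in [6, Problem 6.16]. There the answer is positive, by Pestov [10] and Bousquet et al. [3]. Particular estimators with nonmonotone risk are studied in [8], and parametric ones with monotone risk in [11]. Our lower bound applies to all estimators and does not assume consistency. Hiding mass at a scale which the sample cannot resolve is the device of [1]; see also [4] and [9]. We repeat it in a gliding hump argument, using a topology similar to that of Le Cam and Schwartz [7].

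Let us fix the notation. Throughout, $(\Omega,\mathcal A)$ is countably generated and $Q$ is an atomless probability on it. Norms and scalar products are those of $L^2(Q)$. Let $\mathscr D$ be the set of probabilities $P\ll Q$, and write $p=dP/dQ$. The Hellinger affinity and distance are $\rho(P,P')=\int\sqrt{dP\,dP'}$ and $h=\sqrt{1-\rho}$. For $0<r\le1$ put
$$\mathscr B=\{P\in\mathscr D: h(P,Q)\le r\},\qquad b=(1-r^2)^2 .$$

An *estimator* is a sequence $(T_n)_{n\ge0}$ of Markov kernels from $\Omega^n$ to $\Omega$, applied to i.i.d. observations. Let $t_n$ be a jointly measurable density of the absolutely continuous part of $T_n$, and put $m_n(P)=\mathbb E_P\sqrt{t_n}\in L^2(Q)$. Then $m_n(P)\ge0$, $\|m_n(P)\|\le1$, and the *risk* is
$$R_n(P)=\mathbb E_P\,h^2(P,T_n)=1-A_n(P),\qquad A_n(P)=\langle m_n(P),\sqrt p\rangle .$$
The quantities to be studied are
$$V_N(P)=\sup_{n_1\le n_1'\le\dots\le n_N\le n_N'}\ \sum_{i=1}^N\big[R_{n_i'}(P)-R_{n_i}(P)\big],\qquad \overline V_N=\sup_{P\in\mathscr B}V_N(P).$$
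Define $W_N(P)$ in the same way, with $A$ in place of $R$. The increments over $N$ intervals and over the gaps between them add up to a number in $[-1,1]$. Hence
$$|V_N(P)-W_N(P)|\le1. \tag{1}$$
Finally, for $\alpha\le1$ let
$$J(\alpha)=\inf\Big\{\int_0^1(x-b)_+\varphi^2(x)\,dx:\ \varphi\ge0,\ \int_0^1\varphi^2\le1,\ \int_0^1\varphi\ge\alpha\Big\}, \tag{2}$$
and put $S(r,\ell)=\sqrt{J(1-\ell)}$. Problem (2) is solved in Lemma 3.

**2. Construction of laws with oscillating risk.** An atomless probability $P$ carries a variable $U$ which is uniform on $[0,1)$. For an interval $I\subset[0,1)$, let $G_k$ be the set where the fractional part of $kU$ lies in $I$. Then $P(G_k)=|I|$, and the Riemann–Lebesgue lemma for periodic functions gives
$$\int_{G_k}f\,dP\to|I|\int f\,dP\qquad\forall f\in L^1(P). \tag{3}$$

LEMMA 1. *Let $P_k=z_kP$ be probabilities with $z_k\le C$ and $P_k(G)\to P(G)$ for all $G\in\mathcal A$. Then $\mathbb E_{P_k}F\to\mathbb E_PF$ in norm for every bounded measurable map $F$ from $\Omega^n$ to a separable Hilbert space $H$.*

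Proof. This holds when $F$ is a vector times the indicator of a rectangle. Such maps span a dense subspace of $L^1(P^n;H)$, and $dP_k^n/dP^n\le C^n$. ∎

Fix an estimator. In this section $\mathscr D$ has the coarsest topology for which all the maps $m_n$ are continuous in norm.

LEMMA 2. *Let $O$ be open, $P\in O$, $0\le s\le\sqrt p$ and $0<\eta\le1$. There exist $\tilde P\in O$ and a set $D$ with $Q(D)\le\eta$ such that $\sqrt{\tilde p}\ge s$, with equality outside $D$.*

Proof. Put $u=p-s^2$; we may assume $\int u\,dQ>0$. Form the sets $G_k\subset\{u>0\}$ for the probability proportional to $uQ$, with $|I|=\eta/2$. By (3), the densities $p_k=s^2+(2/\eta)u1_{G_k}$ satisfy the assumptions of Lemma 1, so $P_k\in O$ for large $k$. Taking $f=1/u$ in (3) gives $Q(G_k)\to(\eta/2)Q(u>0)$. ∎

PROPOSITION 1. *Suppose that $\inf_nR_n(P)\le\ell$ for all $P\in\mathscr B$. If $K,\delta>0$ and $N\ge1$ satisfy*
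$$N\delta^2+K\delta<J(1-\ell-2/K), \tag{4}$$
*then $\overline V_N\ge N\delta-1$.*

Proof. Take $0<\varepsilon<\delta/2$ so small that (4) remains true when $N\varepsilon$ is added to its left side. We construct decreasing open sets $O_i$ and increasing functions $s_i$ such that
$$F_i=\{P\in O_i:\sqrt p\ge s_i\}\neq\emptyset .$$
The function $s_i$ is the part of the root density which has already been fixed. Start with $O_1=\mathscr D$, $s_1=\sqrt b$, $n_0'=0$ and $\eta_0=1$. Then $Q\in F_1\subset\mathscr B$. Step $i$ has two parts.

(a) *Lowering the affinity.* Put
$$\mu_i=\inf\{\langle m_n(P),s_i\rangle: P\in F_i,\ n\ge n_{i-1}'\}.$$
Choose $P_i\in F_i$ and $n_i\ge n'_{i-1}$ with $\langle m_{n_i}(P_i),s_i\rangle<\mu_i+\varepsilon$. Let
$$O_i'=\{P\in O_i:\|m_n(P)-m_n(P_i)\|<\varepsilon\ \ \forall n\le n_i\},\qquad F_i'=F_i\cap O_i'.$$

(b) *Raising it with the least mass.* Call a triple $(P,n,e)$ $\eta$-admissible if
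$$P\in F_i',\qquad 0\le e\le\sqrt p,\qquad Q(e>0)\le\eta,\qquad\langle m_n(P),e\rangle\ge\delta .$$
Let $c_i(\eta)\in[0,1]\cup\{\infty\}$ be the infimum of $\|e\|^2$ over these triples. It is monotone in $\eta$. We can therefore choose $0<\eta_i\le\eta_{i-1}/2$ so small that either $c_i(\eta_i)=\infty$ or $c_i(\eta_i/2)<c_i(\eta_i)+\varepsilon<\infty$, and also so small that $Q(D)\le\eta_i$ implies
$$\|s_i1_D\|\le\varepsilon,\qquad\|m_n(P)1_D\|\le2\varepsilon\quad\forall P\in F_i',\ n\le n_i. \tag{5}$$

If $c_i(\eta_i)=\infty$ or $i=N+1$, stop. Otherwise take an $(\eta_i/2)$-admissible triple $(P_i',n_i',e_i)$ with
$$\|e_i\|^2<c_i(\eta_i)+\varepsilon. \tag{6}$$
Since $2\varepsilon<\delta$, (5) forces $n_i'>n_i$. Put
$$s_{i+1}=\max(s_i,e_i),\qquad O_{i+1}=\{P\in O_i':\langle m_{n_i'}(P),e_i\rangle>\delta-\varepsilon\}.$$
Then $P_i'\in F_{i+1}\subset F_i'$, and the step is complete.

Let $j$ be the step at which we stop. Lemma 2 gives $P\in F_j'$ and $D_j$ such that $Q(D_j)\le\eta_j$ and $\sqrt p=s_j$ outside $D_j$. For $i<j$ put $D_i=D_{i+1}\cup\{e_i>0\}$. For all $i\le j$ we then have
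$$P\in F_i',\qquad Q(D_i)\le\eta_i,\qquad\sqrt p=s_i\ \text{ outside }D_i. \tag{7}$$

We claim that $j=N+1$. Suppose $j\le N$. Choose $n$ with $A_n(P)>1-\ell-1/K$ and put $m=\min(m_n(P),K\sqrt p)$. On the set where $m\ne m_n(P)$ we have $m_n(P)\sqrt p\le m_n(P)^2/K$. Hence
$$\langle m,\sqrt p\rangle>1-\ell-2/K .$$
Let $y_i=\|m1_{D_i}\|^2\le1$. If $y_i\ge K\delta$, the triple $(P,n,\delta m1_{D_i}/y_i)$ is $\eta_i$-admissible at step $i$, so $c_i(\eta_i)\le\delta^2/y_i$. As $c_j(\eta_j)=\infty$, there is a first index $k\le j$ with $y_k<K\delta$. By (6),
$$y_i\|e_i\|^2\le\delta^2+\varepsilon\qquad(1\le i<k). \tag{8}$$

Put $x_i=P(\Omega\setminus D_i)$. By (7), $x_i\le\|s_i\|^2\le b+\sum_{i'<i}\|e_{i'}\|^2$, and consequently
$$(x-b)_+\le\sum_{i<k}\|e_i\|^21_{\{x>x_i\}}+1_{\{x>x_k\}}\qquad(0\le x\le1). \tag{9}$$
The points $x_1,\dots,x_k$ cut $[0,1]$ into intervals whose lengths are the $P$-measures of
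$$\Omega\setminus D_1,\quad D_1\setminus D_2,\quad\dots,\quad D_{k-1}\setminus D_k,\quad D_k .$$
On each interval let $\varphi$ be the $P$-average of $m/\sqrt p$ over the corresponding set. Then $\int\varphi=\langle m,\sqrt p\rangle$, and Jensen's inequality gives $\int\varphi^2\le1$ and $\int_{x_i}^1\varphi^2\le y_i$. From (8) and (9) we obtain
$$J(1-\ell-2/K)\le N(\delta^2+\varepsilon)+K\delta,$$
contrary to the choice of $\varepsilon$. This proves the claim.

For $i\le N$, (5) and (7) now give
$$A_{n_i}(P)\le\langle m_{n_i}(P),s_i\rangle+\|m_{n_i}(P)1_{D_i}\|\le\mu_i+4\varepsilon .$$
On the other hand $\sqrt p\ge s_i+e_i-s_i1_{D_i}$, whence
$$A_{n_i'}(P)\ge\mu_i+(\delta-\varepsilon)-\varepsilon .$$
Thus $W_N(P)\ge N(\delta-6\varepsilon)$. Apply (1) and let $\varepsilon\to0$. ∎

**3. Construction of a damped histogram.** The estimator will be built from the solution of (2). For $a>0$ put $g_a(x)=1/(a+(x-b)_+)$ and
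$$I_1=\int_0^1g_a=\frac ba+\log\Big(1+\frac{1-b}a\Big),\qquad I_2=\int_0^1g_a^2=\frac b{a^2}+\frac{1-b}{a(a+1-b)} .$$

LEMMA 3. *The function $J$ is left continuous. If $\sqrt b<\alpha<1$, there is $a>0$ with $I_1/\sqrt{I_2}=\alpha$. The infimum (2) is then attained at $\varphi=g_a/\sqrt{I_2}$, and*
$$J(\alpha)=I_1/I_2-a>0 .$$
*For $\alpha=1$ it is attained at $\varphi=1$, and $J(1)=(1-b)^2/2$.*

Proof. Left continuity follows from the monotonicity of $J$, the weak compactness of the unit ball of $L^2[0,1]$, and the weak lower semicontinuity of the integral in (2). The ratio $I_1/\sqrt{I_2}$ is continuous in $a$, with limits $\sqrt b$ at $0$ and $1$ at $\infty$. For every $\varphi$ allowed in (2), Schwarz's inequality gives
$$\alpha^2\le I_1\int\varphi^2/g_a\le I_1\Big(a+\int(x-b)_+\varphi^2\Big),$$
with equality for the stated $\varphi$. When $\alpha=1$, only $\varphi=1$ is allowed. ∎

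Fix $0\le\ell<r^2$ and let $\varphi$ be this solution for $\alpha=1-\ell$. It is continuous and nonincreasing, so $\varphi(x)=\nu([x,1])$ for a finite positive measure $\nu$ on $(b,1]$.

Take increasing finite partitions $\Pi_0=\{\Omega\},\Pi_1,\dots$ which generate $\mathcal A$. Cells of $Q$-measure zero are ignored. Let $E_j$ be the conditional expectation given $\Pi_j$ under $Q$. Put $E_{-1}=0$, and define $E_\tau$ for real $\tau\ge-1$ by linear interpolation. These operators are self-adjoint, preserve positivity, and increase with $\tau$ as quadratic forms. Moreover $E_\tau E_j=E_\tau$ for $\tau\le j$.

Let $\sigma\ge0$ be a $\Pi_j$-measurable unit vector. For $0<x\le1$, let $\tau(\sigma,x)\le j$ be the least $\tau$ with $\langle\sigma,E_\tau\sigma\rangle=x$. Define
$$\Phi(\sigma)=\int E_{\tau(\sigma,x)}\sigma\ \nu(dx)=\sum_{i=0}^j\bar\varphi_i\,(E_i-E_{i-1})\sigma. \tag{10}$$
Here $\bar\varphi_i$ is the average of $\varphi$ over $[\|E_{i-1}\sigma\|^2,\|E_i\sigma\|^2]$, or its value there if the interval is a point. The two expressions agree because the coefficient of a nonzero $(E_i-E_{i-1})\sigma$ in $E_{\tau(\sigma,x)}\sigma$ is the fraction of this interval lying below $x$.

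The first expression shows that $\Phi(\sigma)\ge0$. The second shows that $\Phi$ is continuous on the compact set of such $\sigma$, and that
$$\|\Phi(\sigma)\|\le1,\qquad\langle\Phi(\sigma),\sigma\rangle=1-\ell. \tag{11}$$

For $P\in\mathscr D$ put $\sigma_j=\sqrt{E_jp}$, $\sigma_\infty=\sqrt p$ and $a_j=\langle\Phi(\sigma_j),\sigma_\infty\rangle$. Let $\hat\sigma_j$ be the square root of the histogram density on $\Pi_j$ computed from the first $d_j$ observations, with $d_0=0$ and $\hat\sigma_0=1$. The inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ gives
$$\mathbb E_P\|\hat\sigma_j-\sigma_j\|^2\le|\Pi_j|/d_j\qquad(j\ge1).$$
Given $\varepsilon>0$, uniform continuity lets us choose $d_0<d_1<\cdots$ so that $\mathbb E_P\|\Phi(\hat\sigma_j)-\Phi(\sigma_j)\|\le\varepsilon2^{-j-1}$ for all $P\in\mathscr D$. For $d_j\le n<d_{j+1}$ put
$$T_n=\Phi(\hat\sigma_j)^2\,Q+\big(1-\|\Phi(\hat\sigma_j)\|^2\big)\,\delta_\omega, \tag{12}$$
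where $\delta_\omega$ is a fixed point mass, necessarily singular to $Q$. For $\ell=0$ this is an ordinary histogram.

The affinity $A_n(P)$ is constant on each block $d_j\le n<d_{j+1}$, and there
$$|A_n(P)-a_j|\le\varepsilon2^{-j-1}. \tag{13}$$
In the sums defining $V_N$ and $W_N$ we may discard intervals contained in one block. Each block then contains at most two endpoints. Replacing $A_n(P)$ by $a_j$ therefore changes $V_N(P)$ and $W_N(P)$ by at most $\varepsilon$.

PROPOSITION 2. *The estimator (12) satisfies $R_n(P)\to\ell$ for every $P\in\mathscr D$, and*
$$\limsup_{N\to\infty}\overline V_N/\sqrt N\le\frac\pi2\,S(r,\ell).$$

Proof. By martingale convergence $\|\sigma_j-\sigma_\infty\|\to0$, so the first assertion follows from (11) and (13).

Fix $P\in\mathscr B$ and write $q_j(\tau)=\langle\sigma_j,E_\tau\sigma_j\rangle$ and $M=q_\infty$. By Jensen's inequality $0\le E_j\sigma_{j'}\le\sigma_j$ for $j\le j'\le\infty$. Hence
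$$E_\tau\sigma_{j'}\le E_\tau\sigma_j,\qquad q_{j'}(\tau)\le q_j(\tau)\qquad(\tau\le j\le j'\le\infty). \tag{14}$$
In particular $\tau(\sigma_j,x)$ is nondecreasing in $j$. Also $M$ is nondecreasing, $M\le1$, and $M(0)=\rho^2(P,Q)\ge b$.

Write $a_j=\int a_j(x)\,\nu(dx)$, where $a_j(x)=\langle E_{\tau(\sigma_j,x)}\sigma_j,\sigma_\infty\rangle$. For a pair $j<j'$ and a given $x$, put
$$\tau=\tau(\sigma_j,x),\qquad\tau'=\tau(\sigma_{j'},x),\qquad u=x-q_{j'}(\tau).$$
By (14) and Schwarz's inequality for the form $E_{\tau'}-E_\tau$,
$$a_{j'}(x)-a_j(x)\le\langle(E_{\tau'}-E_\tau)\sigma_{j'},\sigma_\infty\rangle\le\sqrt{u\,[M(\tau')-M(\tau)]}. \tag{15}$$
We shall use two bounds for $u$:
$$u\le x-M(\tau),\qquad u=q_j(\tau)-q_{j'}(\tau)\le2\langle E_\tau\sigma_j,\sigma_j-\sigma_{j'}\rangle. \tag{16}$$
The first follows from (14), and the second from the convexity of the quadratic form.

Consider at most $N$ pairs $j_1<j_1'\le j_2<j_2'\le\cdots$. Divide $[b,1]$ into $L$ bins of length $w=(1-b)/L$, with left endpoints $b_1,\dots,b_L$. Fewer than $L$ pairs have $M(j)$ and $M(j')$ in different bins. Each of these contributes at most $1$ to $\sum(a_{j'}-a_j)$.

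Suppose that $N_k\ge1$ pairs have both values in bin $k$. Let $t\ge0$ be the first integer with $M(t)$ in that bin, so that $t\le j$ for all these pairs. Fix $x$. The corresponding intervals $(\tau,\tau')$ are disjoint, and we divide them into two groups.

If $\tau>t$, then $M(\tau)$ and $M(\tau')$ both lie in bin $k$. By (15) and the first bound in (16), this group contributes at most $\sqrt{(x-b_k)_+\,N_kw}$ to $\sum(a_{j'}(x)-a_j(x))$.

If $\tau\le t$, then $E_\tau\sigma_j$ is $\Pi_t$-measurable. By (14) it is at most $\sigma^*=\max_{0\le i\le t}E_i\sigma_t$, and $\|\sigma^*\|\le2$ by Doob's inequality. The functions $E_t\sigma_j$, $j\ge t$, are nonnegative and decrease from $\sigma_t$. The second bound in (16) therefore gives
$$u\le2\langle\sigma^*,E_t\sigma_j-E_t\sigma_{j'}\rangle .$$
These bounds add up to at most $2\langle\sigma^*,\sigma_t\rangle\le4$. By (15) and Schwarz's inequality, this group contributes at most $2$.

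Integrate with respect to $\nu$ and sum over the bins. With $\Gamma(y)=\int\sqrt{(x-y)_+}\,\nu(dx)$ we get
$$\sum(a_{j'}-a_j)\le L+2L\varphi(0)+\Big(N\sum_{k=1}^Lw\,\Gamma^2(b_k)\Big)^{1/2}.$$
This bound does not depend on $P$. Using (1) and (13), and letting first $N$ and then $L$ tend to infinity, we find
$$\limsup_N\overline V_N/\sqrt N\le\Big(\int_b^1\Gamma^2(y)\,dy\Big)^{1/2}. \tag{17}$$

If $\ell>0$, put $z=a+y-b$ and $\psi=\arctan\sqrt{(1-y)/z}$. Direct integration gives
$$\Gamma(y)=\int_y^1\frac{\varphi(x)\,dx}{2\sqrt{x-y}}=\frac{\psi}{\sqrt{I_2z}},\qquad\int_y^1\varphi^2=\frac{\sin^2\psi}{I_2z}.$$
Thus $\Gamma^2(y)\le(\pi/2)^2\int_y^1\varphi^2$. If $\ell=0$, then $\Gamma^2(y)=1-y=\int_y^1\varphi^2$. In both cases $\int_b^1\big(\int_y^1\varphi^2\big)dy=S^2(r,\ell)$, and (17) completes the proof. ∎

**4. Oscillation of the risk on Hellinger balls.** The two constructions give the main result.

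THEOREM 1. *Let $Q$ be atomless, $\mathcal A$ countably generated, $0<r\le1$ and $0\le\ell<r^2$.*

(i) *Every estimator such that $\inf_nR_n(P)\le\ell$ for all $P\in\mathscr B$ satisfies*
$$\liminf_{N\to\infty}\overline V_N/\sqrt N\ge S(r,\ell)>0 .$$

(ii) *There is an estimator such that $R_n(P)\to\ell$ for all $P\in\mathscr D$ and*
$$\limsup_{N\to\infty}\overline V_N/\sqrt N\le\frac\pi2\,S(r,\ell).$$

(iii) *We have $S(r,0)=r^2(2-r^2)/\sqrt2$. For fixed $r$, as $\lambda\downarrow0$,*
$$S(r,r^2-\lambda)\sim\begin{cases}\lambda/\sqrt{\log(1/\lambda)}&\text{if }r<1,\\[2pt] \lambda/\sqrt{2\log(1/\lambda)}&\text{if }r=1.\end{cases}$$

Proof. Let $0<c<S(r,\ell)$. By Lemma 3 there is $K$ with $c^2<J(1-\ell-2/K)$. Then (4) holds for $\delta=c/\sqrt N$ and all large $N$, so $\overline V_N\ge c\sqrt N-1$. This proves (i). Part (ii) is Proposition 2.

The value of $S(r,0)$ is given by Lemma 3. For the asymptotic formula, note that $I_1^2/I_2\ge aI_1>b$. The parameter $a$ corresponding to $\alpha=\sqrt b+\lambda$ therefore tends to zero with $\lambda$. Put $\Lambda=\log(1/a)$. Then
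$$S^2=I_2^{-1}\int_0^{1-b}\frac{y\,dy}{(a+y)^2}\sim\frac{\Lambda}{I_2}.$$
If $b>0$, we have $I_2\sim b/a^2$ and $\lambda\sim a\Lambda/\sqrt b$. If $b=0$, we have $I_2\sim1/a$ and $\lambda\sim\sqrt a\,\Lambda$. In both cases $S^2\sim\lambda^2/\Lambda$, with $\Lambda\sim\log(1/\lambda)$ and $\Lambda\sim2\log(1/\lambda)$ respectively. ∎

COROLLARY 1. *Suppose that $\overline V_N=o(\sqrt N)$; this holds in particular if the risk is nonincreasing in $n$ at every law of $\mathscr B$. Then for every $\eta>0$ there is one $P\in\mathscr B$ such that*
$$R_n(P)\ge r^2-\eta\qquad\forall n\ge0 .$$
*The statement becomes false if $o(\sqrt N)$ is replaced by $O(\sqrt N)$.*

Proof. We may assume $\eta\le r^2$. Apply (i) with $\ell=r^2-\eta$, and (ii) with $\ell=0$. ∎

COROLLARY 2. *Suppose that $R_n(P)\to0$ for all $P\in\mathscr D$, and let $\varepsilon_N\downarrow0$. The laws for which $V_N(P)>\varepsilon_N\sqrt N$ infinitely often form a dense $G_\delta$ in $(\mathscr D,h)$. In particular,*
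$$\sum_n\big[R_{n+1}(P)-R_n(P)\big]_+=\infty$$
*for all $P$ outside a set of first category.*

Proof. Each $R_n$ is continuous for $h$, so $\bigcup_{N\ge k}\{P:V_N(P)>\varepsilon_N\sqrt N\}$ is open. Every $P_0\in\mathscr D$ is atomless. Theorem 1(i), applied with centre $P_0$ and $\ell=0$, shows that this set meets every ball around $P_0$. Baire's theorem gives the first assertion. For the second take $\varepsilon_N=N^{-1/4}$. ∎

For consistent estimators the problem can be solved exactly for each $N$. Put
$$u_0=1,\qquad u_N=u_{N-1}+\frac1{4u_{N-1}},\qquad U_N(y)=\max_{y\le x\le1}\big[\sqrt x+u_{N-1}(1-x)\big]-1,$$
and $U_0=0$. Let $\mathscr C_k$ be the set of vectors $(1-\mathbb E\sqrt{B_j})_{1\le j\le k}$, where $(B_j)$ is a submartingale with values in $[0,1]$ and $\mathbb EB_1\ge b$. The laws of these submartingales form a weakly compact set, so $\mathscr C_k$ is closed. The next lemma uses the Bellman function method familiar from Burkholder's martingale inequalities.

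LEMMA 4. *The maximum of $\sum_{i=1}^N(c_{2i}-c_{2i-1})$ over $c\in\mathscr C_{2N}$ is $U_N(b)$.*

Proof. For $N\ge1$ put $y^*=(2u_{N-1})^{-2}$. The function $U_N$ equals $u_N-1$ on $[0,y^*]$ and $\sqrt y+u_{N-1}(1-y)-1$ on $[y^*,1]$. It is concave and nonincreasing. Moreover,
$$U_N(y)-\sqrt y\le u_N(1-y)-1. \tag{18}$$
On the first interval this follows from $u_N\sqrt y\le1$, and on the second from $u_{N-1}\le u_N$. It also holds for $N=0$.

We show by induction that the sum is at most $\mathbb EU_N(B_1)$. Its last $N-1$ terms add up to at most $\mathbb EU_{N-1}(B_2)$, by the induction hypothesis and Jensen's inequality. By (18) and $\mathbb EB_2\ge\mathbb EB_1$, the whole sum is at most
$$\mathbb E\big[\sqrt{B_1}+u_{N-1}(1-B_2)\big]-1\le\mathbb EU_N(B_1)\le U_N(b).$$

For equality, let $B_1=x$ be the maximizer in $U_N(b)$, and let $B_2$ be a Bernoulli variable with mean $x$. From $1$ the process stays constant. From $0$ it follows the extremal process for $N-1$ and $b=0$. The sum is $\sqrt x-x+(1-x)(u_{N-1}-1)=U_N(b)$. ∎

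THEOREM 2. *Let $Q$ be atomless, $\mathcal A$ countably generated and $0<r\le1$. Call an estimator consistent if $R_n(P)\to0$ for all $P\in\mathscr B$.*

(i) *For every consistent estimator, $c\in\mathscr C_k$ and $\varepsilon>0$, there exist $P\in\mathscr B$ and $n_1<\dots<n_k$ such that $|R_{n_j}(P)-c_j|\le\varepsilon$ for all $j$.*

(ii) *For every $\varepsilon>0$ there is a consistent estimator such that, for all $k$, $P\in\mathscr B$ and $n_1\le\dots\le n_k$, the vector $(R_{n_j}(P))_j$ is within $\varepsilon$ of $\mathscr C_k$ in the maximum norm.*

(iii) *For every $N\ge1$, the infimum of $\overline V_N$ over consistent estimators is $U_N(b)$.*

Proof. (i) Condition each $B_j$ on fine discretizations of $B_1,\dots,B_j$, and then replace it by $\eta+(1-\eta)B_j$ with $\eta$ small. This changes $c$ arbitrarily little. We may thus assume that $(B_j)$ is positive and defined on a finite tree with positive transition probabilities. Add $B_0=\mathbb EB_1$ and $B_{k+1}=1$.

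For a node $v$ with children $w$, let $\pi(v)$ be its probability, $\pi(w|v)$ the transition probabilities, and $\bar B(v)=\sum_w\pi(w|v)B(w)\ge B(v)$. Assign the set $\Omega$ to the root. To the children of $v$ assign disjoint sets $C_w\subset C_v$ with
$$Q(C_w\,|\,C_v)=\pi(w|v)\,B(w)\,B(v)/\bar B(v)^2. \tag{19}$$
This is possible because these numbers add up to $B(v)/\bar B(v)\le1$. Let $P_j=\sum_v\pi(v)Q(\cdot\,|\,C_v)$, the sum being over the nodes of depth $j$, and let $P=P_{k+1}$.

Backward induction shows that $\rho\big(P(\cdot|C_v),Q(\cdot|C_v)\big)=\sqrt{B(v)}$, since (19) gives
$$\sum_w\sqrt{\pi(w|v)\,Q(C_w|C_v)\,B(w)}=\sqrt{B(v)} .$$
Therefore $\rho(P,P_j)=\mathbb E\sqrt{B_j}$. Taking $j=0$ gives $P\in\mathscr B$. Each density $p_j$ is a conditional expectation of $p$, so $P_j\in\mathscr B$ by Jensen's inequality.

It remains to place the sets. Suppose that those of depth at most $j$ and the integers $n_1<\dots<n_j$ have been chosen so that
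$$\mathbb E_{P_j}h(T_{n_i},P_i)<\varepsilon/2\qquad(1\le i\le j). \tag{20}$$
Within each $C_v$ of depth $j$, take for the $C_w$ oscillating sets as in (3), formed under $Q(\cdot|C_v)$ from disjoint intervals of lengths (19). As the frequency grows, $P_{j+1}$ tends setwise to $P_j$ and $dP_{j+1}/dP_j$ stays bounded. By Lemma 1, the inequalities (20) hold under $P_{j+1}$ at a sufficiently high frequency. If $j<k$, consistency at $P_{j+1}$ then supplies $n_{j+1}$.

At the end (20) holds under $P$ for all $i\le k$. The triangle inequality gives $|R_{n_i}(P)-h^2(P,P_i)|\le\varepsilon$, and $h^2(P,P_i)=c_i$.

(ii) Take (12) with $\ell=0$, and put $B_j=(E_j\sqrt p)^2/E_jp\in[0,1]$, which is defined $P$-almost surely. For $C\in\Pi_j$,
$$\mathbb E_P[B_{j+1}1_C]=\|1_CE_{j+1}\sqrt p\|^2\ge\|1_CE_j\sqrt p\|^2=\mathbb E_P[B_j1_C].$$
Thus $(B_j)$ is a $P$-submartingale, with $B_0\ge b$ and $\mathbb E_P\sqrt{B_j}=a_j$. Now apply (13).

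(iii) The lower bound follows from (i) and Lemma 4. By Lemma 4 and the remark after (13), the histogram in (ii) satisfies $\overline V_N\le U_N(b)+\varepsilon$ for all $N$. ∎

For $r=1$ the values in (iii) are $u_N-1=\tfrac14,\tfrac9{20},\dots$, and they are asymptotic to $\sqrt{N/2}$. For general $r$ we have $U_N(b)\sim(1-b)\sqrt{N/2}$, so the constant in Theorem 1(i) is exact when $\ell=0$. For $0<\ell<r^2$ we have not determined whether the factor $\pi/2$ can be removed.

Unlike the theorem of [1], these results do not extend to every infinite space. On a countable space the empirical measure is consistent, and its risk is nonincreasing for $n\ge1$ by the convexity of $h^2$.

## REFERENCES

[1] L. Birgé, *Non-asymptotic minimax risk for Hellinger balls*, Probab. Math. Statist. 5 (1985), p. 21–29.

[2] L. Birgé, *On estimating a density using Hellinger distance and some other strange facts*, Probab. Theory Related Fields 71 (1986), p. 271–291.

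[3] O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran and U. Stemmer, *Monotone learning*, Conference on Learning Theory (2022), arXiv:2202.05246.

[4] O. Bousquet, D. Kane and S. Moran, *The optimal approximation factor in density estimation*, Conference on Learning Theory (2019), p. 318–341.

[5] L. Devroye, *On arbitrarily slow rates of global convergence in density estimation*, Z. Wahrsch. Verw. Gebiete 62 (1983), p. 475–483.

[6] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, New York 1996.

[7] L. Le Cam and L. Schwartz, *A necessary and sufficient condition for the existence of consistent estimates*, Ann. Math. Statist. 31 (1960), p. 140–150.

[8] M. Loog, T. Viering and A. Mey, *Minimizers of the empirical risk and risk monotonicity*, Advances in Neural Information Processing Systems 32 (2019).

[9] E. Modak, S. Balakrishnan and A. T. Suresh, *On robust hypothesis testing with respect to the Hellinger distance*, arXiv:2510.16750.

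[10] V. Pestov, *A universally consistent learning rule with a universally monotone error*, J. Mach. Learn. Res. 23 (2022).

[11] M. Sellke and S. Yin, *On learning-curve monotonicity for maximum likelihood estimators*, arXiv:2512.10220.
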